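# Oscillating anchors in Halpern-type iterative methods for relatively nonexpansive mappings: exact conditions in $L^p$ and $\ell^p$

Claude

*Autonomous unpublished manuscript*

## Abstract

The Halpern-type method of Wu and Cheng converges strongly when its anchors $u_n$ converge in norm. We ask which bounded anchor sequences make it converge for every relatively nonexpansive mapping and every maximal monotone operator having a common solution. For all weights $\alpha_n\in(0,1)$ with $\alpha_n\to0$ and $\sum\alpha_n=\infty$, we give necessary and sufficient conditions in $L^p(0,1)$ and $\ell^p$, $1<p<\infty$. In $L^p(0,1)$ with $p\ne2$, certain moving averages of $Ju_n$ must converge in the mean; for regular weights, they extend over about $\alpha_n^{-1/2}$ terms. In $\ell^p$ this is required only modulo finite-dimensional subspaces, together with convergence of the usual weighted means. For example, if $\alpha_n=1/(n+1)$, $v\ne0$ and $0<\gamma\le1$, the anchors $(2+\sin n^\gamma)v$ always work in $\ell^p$, but they work in $L^p(0,1)$, $p\neq2$, if and only if $\gamma>1/2$. We also give a sufficient averaging condition valid in every uniformly convex and uniformly smooth space.

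**MSC:** 47H05; 47H09; 47J25

**Keywords:** Halpern-type iterative method; relatively nonexpansive mapping; maximal monotone operator; oscillating anchor

## 1 Introduction

Let $E$ be a uniformly convex and uniformly smooth real Banach space with normalized duality mapping $J$, and put
$$\phi(x,y)=\|x\|^2-2\langle x,Jy\rangle+\|y\|^2 .$$
Let $C\subset E$ be nonempty, closed and convex. A mapping $T:C\to E$ is *relatively nonexpansive* [2] if

- (i) $\operatorname{Fix}(T)\ne\emptyset$;
- (ii) $\phi(\omega,Tx)\le\phi(\omega,x)$ for $\omega\in\operatorname{Fix}(T)$ and $x\in C$;
- (iii) $x_n\rightharpoonup x$ and $x_n-Tx_n\to0$ imply $x\in\operatorname{Fix}(T)$.

Halpern-type methods with a fixed anchor were studied for such mappings by Nilsrakoo and Saejung [3] and by Aoyama *et al.* [4]. Chuang *et al.* [5] allowed the anchor to move in a Hilbert space. Wu and Cheng [1] combined the two settings. Given a maximal monotone operator $A$ with $D(A)\subset C$ and $\Omega=\operatorname{Fix}(T)\cap A^{-1}0\ne\emptyset$, they considered
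$$\begin{cases}x_n=(J+r_nA)^{-1}Jq_n,\\ Jy_n=\beta_nJx_n+(1-\beta_n)JTx_n,\\ Jq_{n+1}=\alpha_nJu_n+(1-\alpha_n)Jy_n,\end{cases}\tag{1.1}$$
with $\alpha_n,\beta_n\in(0,1)$. They proved that $x_n$ converges strongly to the generalized projection $\Pi_\Omega u$ under the conditions

- (c1) $\alpha_n\to0$ and $\sum\alpha_n=\infty$;
- (c2) $\liminf\beta_n(1-\beta_n)>0$;
- (c3) $u_n\to u$;
- (c4) $\inf r_n>0$.

Condition (c3) is not necessary: for $T=I$ and $A=0$ the scheme merely averages the functionals $Ju_n$. This raises the question of what the exact condition is. Fix $\{\alpha_n\}$ satisfying (c1). We call a bounded sequence $\{u_n\}$ *admissible with mean $u$* if $x_n\to\Pi_\Omega u$ for all $C,T,A$ as above, all $q_1\in E$, and all $\{\beta_n\},\{r_n\}$ satisfying (c2) and (c4).

In a Hilbert space, moving the anchor amounts to adding an error $\alpha_n(u_n-u)$. The results on errors in Halpern-type methods known to us assume smallness in norm, such as summability or order $o(\alpha_n)$ [6, 7], or control random errors through their moments [8, 9]. For finite-dimensional stochastic approximation, the averaging condition of Kushner and Clark [10] is necessary and sufficient under suitable stability assumptions [11]. We know of no characterization of admissible anchors.

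We characterize them in $L^p(0,1)$ for $p\ne2$ (Theorem 3.3), and in $\ell^p$, Hilbert spaces and finite-dimensional spaces (Corollary 3.4). The Kushner–Clark condition is the answer in finite dimensions, and for relatively compact anchors in $\ell^p$. In $L^p(0,1)$ it is insufficient even for anchors on a line segment, and averaging on a much shorter scale is required. For a general space $E$ we obtain only a sufficient condition, which contains (c3).

Our counterexamples use two older devices: the rapidly oscillating step functions of Opial [12], and the rotation of a vector by many projections through small angles, as in Hundal [13].

Section 2 introduces the averaging conditions and the lemmas. Section 3 proves the convergence theorems and their converses. Section 4 gives examples.

## 2 Preliminaries

We use the following standard facts (see [1, 2, 14, 15], and [16] for (p4)).

- (p1) $J$ is a bijection, and $J,J^{-1}$ are uniformly continuous on bounded sets. For bounded sequences, $\phi(x_n,y_n)\to0$ if and only if $x_n-y_n\to0$.
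- (p2) $\Omega$ is closed and convex. A point $\bar x\in\Omega$ equals $\Pi_\Omega u$ if and only if $\langle\omega-\bar x,Ju-J\bar x\rangle\le0$ for all $\omega\in\Omega$.
- (p3) If $x=(J+rA)^{-1}Jq$ and $0\in A\omega$, then $\phi(\omega,x)+\phi(x,q)\le\phi(\omega,q)$.
- (p4) In a normed space of dimension at least two, any two unit vectors are joined on the unit sphere by an arc of length at most $4$.

If $Jw=\lambda Jy+(1-\lambda)Jz$, expansion gives
$$\phi(x,w)=\lambda[\phi(x,y)-\phi(w,y)]+(1-\lambda)[\phi(x,z)-\phi(w,z)].\tag{2.1}$$
For subspaces $Y\subset E$ and $G\subset E^*$, write $\|\xi\|_Y$ and $\|x\|_G$ for the norms of the restrictions of $\xi\in E^*$ to $Y$ and of $x\in E$ to $G$. The letter $G$ always denotes a finite-dimensional subspace of $E^*$. Taking a nearest point of $G$ to $\xi$, we get
$$|\langle x,\xi\rangle|\le\|x\|\operatorname{dist}(\xi,G)+2\|x\|_G\|\xi\|.\tag{2.2}$$

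Two geometric properties will appear.

- (G1) For some $c_0>0$, either $\phi(x,y)\ge c_0\|x-y\|^2$ for all $x,y$, or $\phi(x,y)\ge c_0\|Jx-Jy\|^2$ for all $x,y$.
- (G2) For some $p\in(1,\infty)$, the mapping $x\mapsto\|x\|^{p-2}Jx$ is weakly sequentially continuous.

Property (G1) says that $E$ or $E^*$ is $2$-uniformly convex. It holds in Hilbert spaces, $\ell^p$ and $L^p(0,1)$ for $1<p<\infty$ [17]. Property (G2) holds in Hilbert spaces, $\ell^p$ and finite-dimensional spaces.

A *block* is an interval $I=[m,m']$ of positive integers with $\sum_I\alpha_n\le2$. The symbols $\lim_I$, $\limsup_I$ and $o(1)$ refer to $m\to\infty$, uniformly over blocks.

Given $u$, put $e_n=Ju_n-Ju$ and $K=\sup\|e_n\|$. Starting from $\rho_0=0$ and $h_0=0$, define $\rho_n>0$ and $h_n\in E^*$ by
$$\rho_n+\rho_n^2=\rho_{n-1}+\alpha_n,\qquad(1+\rho_n)h_n=h_{n-1}+\alpha_ne_n .$$
These recursions are modelled on the scalar Kalman filter. We have $\rho_n\le1$, $\rho_n\to0$ and $\sum_I\rho_n^2=\sum_I\alpha_n+o(1)$. The vector $\bar e_n=h_n/\rho_n$ is a moving average:
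$$\bar e_n=\frac{\rho_{n-1}\bar e_{n-1}+\alpha_ne_n}{\rho_{n-1}+\alpha_n}.$$
In particular, $\|h_n\|\le K\rho_n$.

If $\alpha_n^{-1/2}-\alpha_{n-1}^{-1/2}\to0$, then $\rho_n\sim\sqrt{\alpha_n}$, so that $\bar e_n$ averages about $\alpha_n^{-1/2}$ terms. Indeed, for $0<\lambda\ne1$, the difference $d_n=\rho_n-\lambda\sqrt{\alpha_n}$ satisfies
$$(1+\rho_n+\lambda\sqrt{\alpha_n})d_n=d_{n-1}+(1-\lambda^2+o(1))\alpha_n,$$
and therefore eventually has the sign of $1-\lambda$. This regularity is used only in Section 4.

Our conditions on the anchors are:

- (M) $\lim_I\big\|\sum_I\alpha_ne_n\big\|=0$;
- (L) $\inf_{H\in\mathbb N}\limsup_I\sum_{n\in I}\big\|\frac1H\sum_{j=n}^{n+H-1}\alpha_je_j\big\|=0$;
- (S) $\lim_I\sum_I\rho_n^2\|\bar e_n\|=0$;
- (S′) $\inf_G\limsup_I\sum_I\rho_n^2\operatorname{dist}(\bar e_n,G)=0$.

Condition (M) is that of Kushner and Clark. For $\alpha_n=1/(n+1)$ it means Cesàro convergence of $Ju_n$ to $Ju$. Condition (c3) implies (L), with $H=1$.

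Since $\alpha_ne_n=h_n-h_{n-1}+\rho_nh_n$, summation by parts gives, for uniformly bounded $v_n\in E$,
$$\sum_I\alpha_n\langle v_n,e_n\rangle=\sum_I\langle v_n-v_{n+1}+\rho_nv_n,h_n\rangle+o(1).\tag{2.3}$$
We also use Abel's identity, with $W_{m-1}=0$:
$$\sum_{n=m}^{m'}W_nb_n=\sum_{j=m}^{m'}(W_j-W_{j-1})\sum_{n=j}^{m'}b_n.\tag{2.4}$$

The first lemma is an averaged form of Xu's lemma [18].

**Lemma 2.1** *If $a_n\ge0$ is bounded, $a_{n+1}\le(1-\alpha_n)a_n+\alpha_nb_n$ and $\limsup_I\sum_I\alpha_nb_n\le0$, then $a_n\to0$.*

*Proof* For large $m'$, choose a block $[m,m']$ with $\sum\alpha_n\ge1$. Iterate the inequality and apply (2.4) with $W_n=\prod_{j=n+1}^{m'}(1-\alpha_j)$. This gives $\limsup a_n\le e^{-1}\limsup a_n$. $\square$

**Lemma 2.2** *For a closed subspace $Y\subset E$ and a block $I=[m,m']$, there are $v_m,\dots,v_{m'+1}$ in the unit ball of $Y$ such that $\|v_{n+1}-v_n\|\le2\rho_n$ and*
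$$\sum_{I'}\alpha_n\langle v_n,e_n\rangle=\sum_{I'}\rho_n\|h_n\|_Y+o(1)$$
*uniformly over intervals $I'\subset I$.*

*Proof* Choose $g_n$ in the unit ball of $Y$ with $\langle g_n,h_n\rangle=\|h_n\|_Y$. Put $v_{m'+1}=0$ and $v_n=(v_{n+1}+\rho_ng_n)/(1+\rho_n)$, and apply (2.3). $\square$

**Lemma 2.3** *Let $\{w_n\}$ be a finite or infinite sequence in a normed space, and let $\ell_n,\delta>0$. Put $\Lambda_n=\{j\le n:\ell_j+\dots+\ell_{n-1}\le\delta\}$. There are $\tilde w_n\in\operatorname{conv}\{w_j:j\in\Lambda_n\}$ such that, for every seminorm $|\cdot|$,*
$$|\tilde w_{n+1}-\tilde w_n|\le\delta^{-1}\ell_n\max_{j\in\Lambda_n}|w_{n+1}-w_j|.$$

*Proof* Let $s_1=0$ and $s_{n+1}=s_n+\ell_n$. Put $w(s)=w_j$ on $(s_{j-1},s_j]$, with $s_0=-\infty$, and take $\tilde w_n=\delta^{-1}\int_{s_n-\delta}^{s_n}w$. Then $\tilde w_{n+1}-\tilde w_n=\delta^{-1}\int_{s_n}^{s_{n+1}}(w(s)-w(s-\delta))\,ds$. $\square$

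**Lemma 2.4** *Assume (G2). If $a_k\rightharpoonup a$, $b_k\rightharpoonup b$, and $\phi(\omega,a_k)-\phi(\omega,b_k)\to0$ for $\omega=a$ and $\omega=b$, then $a=b$.*

*Proof* Pass to a subsequence along which the norms converge. In the smooth and strictly convex space $E\oplus_p\mathbb R$, choose $\hat a=(a,s)$ and $\hat b=(b,t)$ with $s,t\ge0$, $\|\hat a\|=\lim\|a_k\|$ and $\|\hat b\|=\lim\|b_k\|$. By (G2), $\phi(\omega,a_k)\to\phi((\omega,0),\hat a)$ for all $\omega\in E$, and likewise for $b_k$.

Hence the affine function $\phi(\cdot,\hat a)-\phi(\cdot,\hat b)$ vanishes at $(a,0)$ and $(b,0)$. If $\lambda$ is its coefficient of the last coordinate, then $\lambda s=-\phi(\hat a,\hat b)$ and $\lambda t=\phi(\hat b,\hat a)$. Unless $\hat a=\hat b$, this gives $\lambda s<0<\lambda t$, which is impossible. $\square$

The last lemma turns suitable sequences into orbits. Let $\Omega=\bar x+\mathbb Rf$, where $f=0$ is allowed, and put
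$$\psi(\xi)=\phi(\bar x,J^{-1}\xi),\qquad Q=J\Pi_\Omega J^{-1}.$$
The function $\psi$ is strictly convex, with derivative $2(J^{-1}\xi-\bar x)$. By (p2), $Q\xi$ is the unique point of $J(\Omega)$ with $\langle f,Q\xi\rangle=\langle f,\xi\rangle$. It depends continuously on $\langle f,\xi\rangle$, and it is the unique minimizer of $\psi$ on $\xi+f^\perp$.

A *trajectory* is a sequence
$$\xi_{n+1}=\alpha_nJu_n+(1-\alpha_n)\sigma_n,\qquad\sigma_n=\tfrac12(\xi_n+\eta_n),$$
in which each step is designated either *passive*, with $\eta_n=Q\xi_n$, or *active*, with
$$\langle f,\eta_n-\xi_n\rangle=0,\qquad\psi(\eta_n)<\psi(\xi_n).$$
Trajectories are bounded, because $\psi(\xi_{n+1})\le\max\{\psi(Ju_n),\psi(\xi_n)\}$.

**Lemma 2.5** *Suppose that a trajectory satisfies*

1. *$\inf_{j\ne n}\|\xi_j-\xi_n\|>0$ for every $n$;*
2. *every weak cluster point of $J^{-1}\xi_n$ along the active indices belongs to $\Omega$.*

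*Then there is a continuous relatively nonexpansive $T:E\to E$ with $\operatorname{Fix}(T)=\Omega$ such that $x_n=J^{-1}\xi_n$ is generated by (1.1) with $A=0$ and $\beta_n=1/2$.*

*Proof* For active $n$ we have $\xi_n\ne Q\xi_n$. Choose pairwise disjoint closed balls $B_n$ about these $\xi_n$, of radii $\epsilon_n\le1/n$ and containing no other $\xi_j$, on which
$$\max\{\psi(\xi+\eta_n-\xi_n),\psi(Q\xi)\}\le\psi(\xi)-\epsilon_n.$$
Put $\tilde T=Q$ outside the balls. On $B_n$, put
$$\tilde T\xi=\lambda(\xi+\eta_n-\xi_n)+(1-\lambda)Q\xi,\qquad\lambda=1-\|\xi-\xi_n\|/\epsilon_n.$$
Let $T=J^{-1}\tilde TJ$, so that $JTx_n=\eta_n$ for all $n$.

The mapping $\tilde T$ preserves $\langle f,\cdot\rangle$ and does not increase $\psi$. Hence $\phi(\omega,Tx)\le\phi(\omega,x)$ for $\omega\in\Omega$. It follows that $T$ fixes the points of $\Omega$ and is continuous at them. By (2), the balls accumulate only in $J(\Omega)$, so $T$ is continuous everywhere.

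Suppose that $v_k\rightharpoonup v$ and $v_k-Tv_k\to0$. Each ball contains $Jv_k$ for only finitely many $k$, because $\tilde T$ lowers $\psi$ on $B_n$ by at least $\epsilon_n$. Along a subsequence, therefore, either $Tv_k\in\Omega$, or $Jv_k\in B_{n_k}$ with $n_k\to\infty$. In both cases $v\in\Omega$. This proves (iii) and $\operatorname{Fix}(T)=\Omega$. $\square$

## 3 Strong convergence theorems

Throughout this section, $E$ is uniformly convex and uniformly smooth, (c1) holds, and $\{u_n\}$ is bounded.

**Theorem 3.1** *The sequence $\{u_n\}$ is admissible with mean $u$ in each of the following cases:*

- *(a) condition (L) holds;*
- *(b) $E$ has (G1), and (S) holds;*
- *(c) $E$ has (G2), condition (M) holds, and $\{u_n\}$ is relatively compact;*
- *(d) $E$ has (G1) and (G2), and (M) and (S′) hold.*

*Proof* Put $\bar x=\Pi_\Omega u$, $z_n=q_{n+1}$, $w_n=z_n-\bar x$ and
$$\mathcal E_n=\phi(x_n,q_n)+\phi(y_n,x_n)+\phi(y_n,Tx_n)+\phi(z_n,y_n).$$
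Let $c_1=\inf_n(1-\alpha_n)\min\{\beta_n,1-\beta_n\}>0$. By (p3) and two applications of (2.1), every $\omega\in\Omega$ satisfies
$$\phi(\omega,q_{n+1})\le(1-\alpha_n)\phi(\omega,q_n)+\alpha_n[\phi(\omega,u_n)-\phi(z_n,u_n)]-c_1\mathcal E_n.\tag{3.1}$$
Thus all the sequences are bounded. Since $\phi(\omega,q_n)$ increases by at most $O(\alpha_n)$ at each step, summation gives
$$\sup_I\sum_I\big(\mathcal E_n+|\phi(\omega,z_{n+1})-\phi(\omega,z_n)|\big)<\infty.\tag{3.2}$$
In particular, for each $\eta>0$, the number of indices in a block with $\mathcal E_n>\eta$ is uniformly bounded.

Moreover,
$$\mathcal E_{n_k}\to0\ \text{ and }\ z_{n_k}\rightharpoonup a\quad\Longrightarrow\quad a\in\Omega.\tag{3.3}$$
Indeed, along this sequence $x_n\rightharpoonup a$, $x_n-Tx_n\to0$ and $Ax_n\ni(Jq_n-Jx_n)/r_n\to0$, so (iii) and maximality apply.

By (3.3) and (p2), for each $\epsilon>0$ there is $\eta>0$ such that $\mathcal E_n\le\eta$ implies $\langle w_n,Ju-J\bar x\rangle\le\epsilon$. Hence $\limsup_I\sum_I\alpha_n\langle w_n,Ju-J\bar x\rangle\le0$. Also,
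$$\phi(\bar x,u_n)-\phi(z_n,u_n)=2\langle w_n,Ju_n-J\bar x\rangle-\phi(z_n,\bar x)\le2\langle w_n,Ju_n-J\bar x\rangle.$$
By (3.1), Lemma 2.1 and (p3), it therefore suffices to prove
$$\lim_I\sum_I\alpha_n\langle w_n,e_n\rangle=0.\tag{3.4}$$

*Case (a).* Fix $i\ge0$ and $\epsilon>0$. By (3.2) and (p1), only boundedly many $n$ in a block have $\|w_{n+i}-w_n\|>\epsilon$. Consequently,
$$\sum_I\alpha_n\langle w_n,e_n\rangle=\sum_I\alpha_{n+i}\langle w_{n+i},e_{n+i}\rangle+o(1)=\sum_I\langle w_n,\alpha_{n+i}e_{n+i}\rangle+o(1).$$
Average over $0\le i<H$ and apply (L).

*Case (b).* Put $\ell_n=\rho_n+\mathcal E_{n+1}^{1/2}$, so that $\sum_I\ell_n^2$ is uniformly bounded. By (G1), either $\|z_{n+1}-z_n\|=O(\ell_n)$ or $\|Jz_{n+1}-Jz_n\|=O(\ell_n)$. Lemma 2.3 and (p1) then give a bounded sequence $\tilde w_n$ with
$$\|\tilde w_{n+1}-\tilde w_n\|=O(\ell_n/\delta),\qquad\sup_n\|\tilde w_n-w_n\|\to0\quad(\delta\to0).$$
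So it suffices to prove (3.4) for $\tilde w_n$, with $\delta$ fixed. By (2.3) and the Cauchy–Schwarz inequality, the sum in question is $O\big((\sum_I\|h_n\|^2)^{1/2}\big)+o(1)$. Since $\|h_n\|^2\le K\rho_n^2\|\bar e_n\|$, it tends to zero by (S).

For the remaining cases we prove the following claim.

*Under (G2), for all $G$ and $\epsilon>0$ there is $N$ such that every block splits into at most $N$ intervals, on each of which $\|z_i-z_j\|_G\le\epsilon$.*

Let $\{\omega_s\}$ be dense in $\Omega_0=\Omega\cap\overline{\operatorname{span}}\{\bar x,z_1,z_2,\dots\}$. There is $l$ such that the inequalities
$$\mathcal E_i,\mathcal E_j\le1/l,\qquad|\phi(\omega_s,z_i)-\phi(\omega_s,z_j)|\le1/l\quad(s\le l)\tag{3.5}$$
imply $\|z_i-z_j\|_G\le\epsilon$. Otherwise, choose a violating pair for every $l$ and pass to weak limits $a,b$. Then $\|a-b\|_G\ge\epsilon$, and $a,b\in\Omega_0$ by (3.3). By density, the differences in (3.5) tend to zero at every point of $\Omega_0$, contrary to Lemma 2.4. By (3.2), each block splits into boundedly many intervals that are singletons or satisfy (3.5) throughout. This proves the claim.

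Let $\hat w_n$ be the first $w_j$ of the interval containing $n$. By (M) and (2.3),
$$\sum_I\alpha_n\langle\hat w_n,e_n\rangle=o(1),\qquad\sum_I\rho_n\langle\hat w_n,h_n\rangle=o(1).\tag{3.6}$$

*Case (c).* Choose $G$ with $\operatorname{dist}(e_n,G)\le\epsilon$ for all $n$. By (2.2), $\langle w_n-\hat w_n,e_n\rangle=O(\epsilon)$. Now (3.6) gives (3.4).

*Case (d).* Take $\tilde w_n$ as in (b), with $\delta$ fixed. By (2.3) and (3.6),
$$\sum_I\alpha_n\langle\tilde w_n,e_n\rangle=\sum_I\langle b_n,h_n\rangle+o(1),\qquad b_n=\tilde w_n-\tilde w_{n+1}+\rho_n(\tilde w_n-\hat w_n).$$
Here $\|b_n\|=O(\ell_n)$, with a constant independent of $G$ and $\epsilon$.

Call $n$ *good* if $\Lambda_n\cup\{n+1\}$ lies in one interval of the splitting. For good $n$, Lemma 2.3 gives $\|b_n\|_G=O(\epsilon\ell_n)$. The sum of $\rho_n$ over the other indices is at most $N(\delta+2)$, so the sum of $\rho_n^2$ over them is $o(1)$. By (2.2) and the Cauchy–Schwarz inequality,
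$$\limsup_I\Big|\sum_I\langle b_n,h_n\rangle\Big|\le K_\delta\Big[\epsilon+\Big(\limsup_I\sum_I\rho_n^2\operatorname{dist}(\bar e_n,G)\Big)^{1/2}\Big],$$
where $K_\delta$ does not depend on $G$ or $\epsilon$. Condition (S′) completes the proof. $\square$

**Theorem 3.2** *If $\{u_n\}$ is admissible with mean $u$, then (M) holds. If $E$ has (G1), then (S′) holds as well.*

*Proof* Take $C=E$, $T=I$ and $A=0$. Then $a_n=Jx_n-Ju\to0$ and $\alpha_ne_n=a_{n+1}-a_n+\alpha_na_n$. Summation gives (M).

Assume (G1), and suppose that (S′) fails. Then $E$ is infinite-dimensional. Moreover, there is $c>0$ such that, for every $G$ and $Y=G^\perp\subset E$, arbitrarily late blocks satisfy $\sum_I\rho_n\|h_n\|_Y\ge c$.

*Step 1.* We find $L$, independent of $G$, such that every sufficiently late block $I=[m,m']$ of this kind carries unit vectors $v_m,\dots,v_{m'+1}\in Y$ with
$$\|v_{n+1}-v_n\|+\|Jv_{n+1}-Jv_n\|_Y\le L\rho_n,\qquad\sum_I\alpha_n\langle v_n,e_n\rangle\ge c/3.\tag{3.7}$$
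Let $v_n^0$ be given by Lemma 2.2. Choose a unit vector $b\in Y$ annihilated by every $e_n$ with $n\in I$. Put $v_n'=\frac12v_n^0+t_nb$, where $t_n>0$ is chosen so that $\|v'_n\|=1$.

The convex function $t\mapsto\|\frac12v_n^0+tb\|$ is at most $1/2$ at $0$ and equals $1$ at $t_n\le3/2$. Its slope beyond $t_n$ is thus at least $1/3$. Hence $|t_{n+1}-t_n|\le3\rho_n$, and
$$\|v'_{n+1}-v'_n\|\le4\rho_n,\qquad\sum_I\alpha_n\langle v_n',e_n\rangle\ge c/2-o(1).$$

Recall that $\phi(x,y)+\phi(y,x)=2\langle x-y,Jx-Jy\rangle$. Under the second alternative of (G1), $J$ is therefore Lipschitz, and $v_n=v_n'$ works. Under the first alternative,
$$c_0\|x-y\|\le\|Jx-Jy\|_Y\qquad(x,y\in Y).\tag{3.8}$$
Apply Lemma 2.3 to $Jv_n'|_Y$ with $\ell_n=\rho_n$, and normalize the resulting functionals. They have the form $Jv_n|_Y$ with unit vectors $v_n\in Y$, and their increments are $O(\rho_n/\delta)$. By (p1) and (3.8), $\max\|v_n-v_n'\|\to0$ as $\delta\to0$, uniformly in $Y$ and $I$. A fixed small $\delta$ gives (3.7).

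*Step 2.* Choose successively subspaces $G_1\subset G_2\subset\cdots$ with $Ju\in G_1$, blocks $I_k$, and vectors satisfying (3.7) in $Y_k=G_k^\perp$. By (p4), if the gaps are long enough, we can fill the gap before $I_k$ with unit vectors of $Y_{k-1}$ whose increments are at most $1/k$. Put $v_n=v_{\min I_1}$ before $I_1$. At each stage, choose $G_{k+1}$ so that $\|x\|\le2\|x\|_{G_{k+1}}$ on the span of the vectors already selected.

Then $v_{n+1}-v_n\to0$. A weak cluster point of $\{v_n\}$ lies in their closed span and is annihilated by every $G_k$. Hence $v_n\rightharpoonup0$.

*Step 3.* Let $\Omega=\{0\}$ and $P_n\xi=\langle v_n,\xi\rangle Jv_n$. These are projections of norm one, and $\|P_{n+1}-P_n\|\to0$. Starting from $\xi_1\ne0$, construct a trajectory by choosing
$$\|\eta_n\|<\|\xi_n\|,\qquad\|\eta_n-P_n\xi_n\|<\alpha_n^2,\qquad\xi_{n+1}\notin\{0,\xi_1,\dots,\xi_n\}.$$
This is possible because the first two inequalities define a nonempty open set.

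Put $\lambda_n=\langle v_n,\xi_n\rangle$ and $d_n=\xi_n-P_n\xi_n$. Then $\xi_{n+1}=P_n\xi_n+\frac12d_n+\alpha_ng_n$, where $\|g_n-Ju_n\|\le\|\xi_n\|+\alpha_n$. It follows that
$$d_{n+1}=\tfrac12d_n+\alpha_n(g_n-P_ng_n)+(P_n-P_{n+1})\xi_{n+1},\tag{3.9}$$
$$\lambda_{n+1}-\lambda_n=\alpha_n\langle v_n,g_n\rangle+\langle v_{n+1}-v_n,\lambda_{n+1}Jv_{n+1}+d_{n+1}\rangle.\tag{3.10}$$
By (3.9), $d_n\to0$. Thus $J^{-1}\xi_n-\lambda_nv_n\to0$, and so $J^{-1}\xi_n\rightharpoonup0$. The $\xi_n$ are distinct and nonzero and can accumulate only at $0$, so Lemma 2.5 applies. Admissibility now forces $\xi_n\to0$.

For $n\in I_k$, (3.7) and (3.9) give
$$\|d_{n+1}\|_{Y_k}\le\tfrac12\|d_n\|_{Y_k}+O(\alpha_n)+L\rho_n\|\xi_{n+1}\|.$$
Taking $\ell^2$-norms yields $\sum_{I_k}\|d_{n+1}\|_{Y_k}^2\to0$. Since $\langle v_{n+1}-v_n,Jv_n\rangle\le0$, we also have
$$0\le\langle v_{n+1}-v_n,Jv_{n+1}\rangle\le L^2\rho_n^2.$$
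Summing (3.10) over $I_k$, we obtain $\sum_{I_k}\alpha_n\langle v_n,Ju_n\rangle\to0$. As $\langle v_n,Ju\rangle=0$, this contradicts (3.7). $\square$

We now come to the main result.

**Theorem 3.3** *Let $E=L^p(0,1)$, where $1<p<\infty$ and $p\ne2$. Then $\{u_n\}$ is admissible with mean $u$ if and only if (S) holds.*

*Proof* Sufficiency is Theorem 3.1(b). Suppose that $\{u_n\}$ is admissible and that (S) fails. By Theorem 3.2, (M) and (S′) hold. Let $p'$ be the conjugate exponent.

*Step 1: the solution set.* For any $G$, choose finitely many step functions $g_i$ of norm one with $\|\xi\|\le2\max_i|\langle g_i,\xi\rangle|$ on $G$. Then, for every $\xi\in E^*$,
$$\|\xi\|\le3\operatorname{dist}(\xi,G)+2\max_i|\langle g_i,\xi\rangle|.$$
Since (S′) holds and (S) fails, some step function $g$ has $\limsup_I\sum_I\rho_n|\langle g,h_n\rangle|>0$. The same is then true for the indicator of some interval $\Gamma_0$ of length at most $1/2$.

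Choose an interval $\Gamma_1$ disjoint from $\Gamma_0$, and put $f_i=|\Gamma_i|^{-1/p}1_{\Gamma_i}$. Admissibility is invariant under dilations, so we may multiply the anchors and $u$ by a small positive constant. Then $\|u\|<1$, and
$$\mu=\frac{\langle f_0,Ju\rangle}{1-\langle f_1,Ju\rangle}$$
is as small as we wish. For $f=f_0+\mu f_1$, there are consequently $c>0$ and blocks $I_k=[m_k,m_k']$, with $m_k\to\infty$, such that
$$\sum_{I_k}\rho_n|\langle f,h_n\rangle|\ge c.$$
Put $\bar x=f_1$ and $\Omega=\bar x+\mathbb Rf$. As $\langle f,Ju\rangle=\mu=\langle f,J\bar x\rangle$, we have $\Pi_\Omega u=\bar x$.

Let $s_n=\langle f,e_n\rangle$. Along every trajectory, $a_n=\langle f,\xi_n\rangle-\mu$ satisfies
$$a_{n+1}=(1-\alpha_n)a_n+\alpha_ns_n.$$
The orbit for $T=I$ obeys the same recursion, so $a_n\to0$. Choose $a_1$ outside a countable set so that the $a_n$ are distinct and nonzero. Condition (1) of Lemma 2.5 is then automatic.

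Finally, Lemma 2.2 with $Y=\mathbb Rf$ gives numbers $\theta_n\in[-1,1]$, for $m_k\le n\le m_k'+1$, such that
$$|\theta_{n+1}-\theta_n|\le2\rho_n,\qquad\sum_{I'}\alpha_n\theta_ns_n=\sum_{I'}\rho_n|\langle f,h_n\rangle|+o(1)\quad(I'\subset I_k).\tag{3.11}$$

*Step 2: a five-dimensional model.* Give $X=\mathbb R^4$ the norm $(\frac14\sum|w_i|^p)^{1/p}$. Write $\overline w=\frac14\sum w_i$ and $w^\#=(|w_i|^{p-2}w_i)$, and let $Z=X\oplus_p\mathbb R$.

Cut $\Gamma_0$ into $4N$ equal intervals. Define $U_N(w,\lambda)$ to be $|\Gamma_0|^{-1/p}w_i$ on the intervals numbered $i$ modulo $4$, to be $\lambda f_1$ on $\Gamma_1$, and to be zero elsewhere. Then $U_N:Z\to E$ is a linear isometry. The same formula with $p'$ defines an isometry $V_N:Z^*\to E^*$. These maps preserve the pairing and satisfy $JU_N=V_NJ$. We regard $\bar x$, $f$ and $\psi$ as objects of the model too; there they do not depend on $N$. As $N\to\infty$,
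$$U_N(w,0)-\overline wf_0\rightharpoonup0\quad\text{uniformly for }\|w\|\le1.\tag{3.12}$$

Let $w^0$ be the normalization of $(1,-1,2,-2)$. At $w^0$, the gradients of $\|w\|^p$, $\overline w$ and $\overline{w^\#}$ are proportional to $w^\#$, $(1,1,1,1)$ and $(|w_i|^{p-2})$. They are linearly independent because $p\ne2$. Hence, for $\tau=(\tau_1,\tau_2)$ near $0$, there is a smooth family $w(\tau)$ of unit vectors with nonzero coordinates such that
$$\overline{w(\tau)}=\tau_1,\qquad\overline{w(\tau)^\#}=\tau_2.$$

For small $r>0$, $t$ and $a$, put
$$\nu=\big(r+(1+\mu t)^p\big)^{1/p},\qquad\tau_1=r^{-1/p}t,\qquad\tau_2=r^{-1/p'}\big[(\mu+a)\nu^{p-2}-\mu(1+\mu t)^{p-1}\big].$$
Whenever $\tau$ is small, define
$$y=\big(r^{1/p}w(\tau),\,1+\mu t\big),\qquad\zeta=Jy=\nu^{2-p}\big(r^{1/p'}w(\tau)^\#,\,(1+\mu t)^{p-1}\big).$$
By construction and (3.12),
$$\langle f,\zeta\rangle=\mu+a,\qquad U_Ny\rightharpoonup\bar x+tf\in\Omega\quad(N\to\infty).\tag{3.13}$$
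Furthermore,
$$\psi(\zeta)=1-2\nu^{2-p}(1+\mu t)^{p-1}+\nu^2=\frac2{p'}r+O(r^2+t^2),$$
and this expression is smooth in $(r,t)$ near $(0,0)$. The equation $\psi(\zeta)=R$ therefore has a smooth solution $r(R,t)$, with $r=\frac{p'}2R+O(R^2+t^2)$ and $\partial_tr=O(R+|t|)$.

Fix $\kappa$ with $\max\{1/p,1/p'\}<\kappa<1$; in particular, $\kappa>1/2$. Substitute $t=\theta R^\kappa$. For $|\theta|\le1$ and $|a|\le R^\kappa$, we get $r\asymp R$ and $\partial_\theta r=O(R)$. Both $\tau$ and $\partial_\theta\tau$ are $O(R^{\kappa-1/p}+R^{\kappa-1/p'})$. For some $R_0>0$, we have thus defined smooth maps $y(R,\theta,a)$ and $\zeta(R,\theta,a)$ on
$$0<R\le R_0,\qquad|\theta|\le1,\qquad|a|\le R^\kappa.$$

The two components of $y-\bar x$, and those of $\partial_\theta y$, are $O(R^{1/p})$ and $O(R^\kappa)$. The components of $\zeta-J\bar x$ and of $\partial_\theta\zeta$ are $O(R^{1/p'})$ and $O(R^\kappa)$. Since $2\kappa>1$, there is $B>0$ with
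$$\langle y-\bar x,\zeta-J\bar x\rangle\le BR,\qquad\langle\partial_\theta y,\partial_\theta\zeta\rangle\le BR.\tag{3.14}$$
These are the losses, of order $R$, that will be compared with a gain of order $R^\kappa$. Set
$$\pi_0=e^{-37B},\qquad\lambda_*=\min\{\tfrac12R_0^{1-\kappa},\pi_0(1-\kappa)c\},\qquad R_*=\lambda_*^{1/(1-\kappa)}.$$

*Step 3: one excursion.* Suppose that a finite part of a trajectory is given, and fix $\delta\in(0,1]$. Continue with passive steps. Since $Q\xi_n\to J\bar x$, this continuation converges to $J\bar x$. For a suitable large $k$, we shall modify it so that it reaches $\psi\ge R_*$. In this step, all asymptotic notation refers to $k\to\infty$ with $\delta$ fixed.

Pass to a subsequence with $\theta_{m_k}\to\theta_*$. By (3.12), we can choose $N=N_k\ge k$ so that
$$|\langle U_N(w,0)-\overline wf_0,Ju_n-J\bar x\rangle|\le1/k\qquad(\|w\|\le1,\ n\in I_k).\tag{3.15}$$
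The excursion has three stages.

*First stage.* Choose $n_0<m_k$ with $\sum_{n=n_0}^{m_k-1}\alpha_n\to\delta$. Let $P\xi=\langle f_0,\xi\rangle Jf_0+\langle f_1,\xi\rangle Jf_1$. This projection has norm one and preserves the pairings with $\bar x$ and $f$. Its range contains $J(\Omega)$. For $n_0\le n<m_k$, take
$$\eta_n=(1-\alpha_n^2)P\xi_n+\alpha_n^2Q\xi_n.$$
This is a passive step if $\xi_n=Q\xi_n$, and an active step otherwise. We have $\xi_n-P\xi_n=o(1)$ and
$$P\xi_{n+1}=(1-\alpha_n)P\xi_n+\alpha_nPJu+\alpha_nPe_n+O(\alpha_n^2).$$
By (M) and (2.4), $\|\xi_n-J\bar x\|\le2\delta+o(1)$ throughout this stage, and
$$\xi_{m_k}\to\xi^\delta:=J\bar x+(1-e^{-\delta})(PJu-J\bar x).$$
Here $\langle f,\xi^\delta\rangle=\mu$, and $\xi^\delta\ne J\bar x$ because $\|u\|<1$. We regard $\xi^\delta$ as a point of $Z^*$.

*Second stage.* Fix $0<R^\delta<\min\{\psi(\xi^\delta),R_*\}$. In $\{\xi\in Z^*:\langle f,\xi\rangle=\mu\}$, join $\xi^\delta$ to $\zeta(R^\delta,\theta_*,0)$ by a $C^1$ curve avoiding $J\bar x$. Rescale this curve radially about $J\bar x$ so that $\psi$ decreases linearly along it. The new curve is $C^1$, because $\psi$ is $C^1$ with positive radial derivative.

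A sufficiently fine subdivision gives points $\zeta^0=\xi^\delta,\dots,\zeta^l=\zeta(R^\delta,\theta_*,0)$, independent of $k$, with
$$\psi(2\zeta^{j+1}-\zeta^j)<\psi(\zeta^j).$$
Put $n_1=m_k+l-1$, and prescribe the midpoints
$$\sigma_{m_k+j}=V_N\zeta^{j+1}+a_{m_k+j}Jf_0\quad(0\le j<l-1),\qquad\sigma_{n_1}=V_N\zeta(R^\delta,\theta_{n_1},a_{n_1}).$$
Then $\xi_{m_k+j}=V_N\zeta^j+o(1)$ for $0\le j<l$. So these are active steps for large $k$, and $\psi(\xi_n)\le\psi(\xi^\delta)+o(1)$ during this stage.

*Third stage.* Put $\chi_n=\alpha_n+\rho_n^2$ and $\lambda_{n_1}=(R^\delta)^{1-\kappa}$. Define
$$\lambda_{n+1}=(1-9B\chi_n)\lambda_n+2(1-\kappa)\alpha_n\theta_ns_n.$$
Since $\sum_{I_k}\chi_n\le4+o(1)$, every product of the factors $1-9B\chi_n$ within $I_k$ is at least $\pi_0$ for large $k$. By (3.11) and (2.4),
$$\lambda_n\ge\pi_0\Big(\lambda_{n_1}+2(1-\kappa)\sum_{j=n_1}^{n-1}\rho_j|\langle f,h_j\rangle|\Big)-o(1).$$
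There is thus a first $n_2\le m_k'+1$ with $\lambda_{n_2}\ge\lambda_*$. For $n_1\le n\le n_2$ we have $\frac12\pi_0\lambda_{n_1}\le\lambda_n\le2\lambda_*$. For these $n$, put
$$R_n=\lambda_n^{1/(1-\kappa)},\qquad t_n=\theta_nR_n^\kappa,\qquad\sigma_n=V_N\zeta(R_n,\theta_n,a_n),\qquad y_n=J^{-1}\sigma_n.$$
The parameters stay in a compact part of their domain, and
$$R_{n+1}-R_n\le2\alpha_nt_ns_n-9BR_n\chi_n+O(\chi_n^2).\tag{3.16}$$

We verify that step $n+1$ is active for $n_1\le n<n_2$. The linear constraint follows from (3.13). Put
$$\Delta=\sigma_{n+1}-\sigma_n,\qquad d=\sigma_{n+1}-\xi_{n+1}=\Delta+\alpha_n(\sigma_n-Ju_n),$$
and consider the nonnegative convex function
$$D(\xi)=\psi(\sigma_{n+1}+\xi)-\psi(\sigma_{n+1})-2\langle y_{n+1}-\bar x,\xi\rangle.$$
As $\eta_{n+1}=\sigma_{n+1}+d$ and $\xi_{n+1}=\sigma_{n+1}-d$,
$$\psi(\eta_{n+1})-\psi(\xi_{n+1})\le4\langle y_{n+1}-\bar x,d\rangle+D(d).\tag{3.17}$$

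On $Z^*$, the function $\psi$ is smooth near the points $\zeta$, whose coordinates are nonzero. Its second derivative in the direction $\partial_\theta\zeta$ is $2\langle\partial_\theta y,\partial_\theta\zeta\rangle$. Within $V_NZ^*$ we have $\Delta=(\theta_{n+1}-\theta_n)V_N\partial_\theta\zeta+O(\chi_n)$. Taylor's formula, (3.11) and (3.14) give
$$D(j\Delta)\le4j^2BR_n\rho_n^2+o(\chi_n)\qquad(j=-1,2).$$
By (p1), $D(\xi)=o(\|\xi\|)$ uniformly as $\xi\to0$ in $E^*$. Convexity therefore yields
$$D(d)\le\tfrac12D(2\Delta)+\tfrac12D\big(2\alpha_n(\sigma_n-Ju_n)\big)\le8BR_n\rho_n^2+o(\chi_n).$$
Next,
$$2\langle y_{n+1}-\bar x,\Delta\rangle=R_{n+1}-R_n+D(-\Delta).$$
By (3.15), $\langle y_n-\bar x,Ju_n-J\bar x\rangle=t_ns_n+o(1)$. Together with (3.14) and $y_{n+1}-y_n=o(1)$, this gives
$$\langle y_{n+1}-\bar x,\sigma_n-Ju_n\rangle\le BR_n-t_ns_n+o(1).$$
Substituting these estimates and (3.16) into (3.17), we obtain
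$$\psi(\eta_{n+1})-\psi(\xi_{n+1})\le-18BR_n\chi_n+16BR_n\rho_n^2+4BR_n\alpha_n+o(\chi_n)\le-2BR_n\chi_n+o(\chi_n).$$
The last expression is negative for large $k$, since $R_n$ is bounded away from zero. All the steps are thus active, and
$$\psi(\xi_{n_2})\ge\psi(\sigma_{n_2})\ge R_*.$$

*Step 4: conclusion.* Perform successive excursions with $\delta=1,1/2,1/3,\dots$, separated by passive steps. Each time, take $k$ so large that the errors $o(1)$ in the bounds for $\|\xi_n-J\bar x\|$ and $\psi(\xi_n)$ in the first two stages are at most $\delta$.

Along the indices of the first two stages, $\xi_n\to J\bar x$. Along those of the third stage, $\xi_n-\sigma_{n-1}\to0$, so (3.12) and (3.13) place every weak cluster point of $J^{-1}\xi_n$ in $\Omega$. Lemma 2.5 now produces an orbit of (1.1) with $\phi(\Pi_\Omega u,x_n)\ge R_*$ infinitely often. This contradicts admissibility. $\square$

Theorems 3.1 and 3.2 give the corresponding answers in the other spaces.

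**Corollary 3.4** *Let $E$ be $\ell^p$, $1<p<\infty$, or a Hilbert space. Then $\{u_n\}$ is admissible with mean $u$ if and only if (M) and (S′) hold.*

*If $E$ has (G2) and $\{u_n\}$ is relatively compact, in particular if $E$ is finite-dimensional, then $\{u_n\}$ is admissible with mean $u$ if and only if (M) holds.*

**Remark 1** Prescribing the limit in the definition of admissibility loses nothing. Suppose that $\{x_n\}$ converges strongly for all data. The choice $T=I$, $A=0$ gives a limit $u$ and condition (M). For any other data, (3.2) implies $\sum_I\alpha_n\|z_n-x_n\|\to0$. Convergence of $x_n$ and (M) then yield (3.4), so the limit is $\Pi_\Omega u$.

**Remark 2** The counterexamples use $A=0$, $\beta_n=1/2$ and a continuous relatively nonexpansive mapping. We do not claim that the conditions remain necessary if $T$ is required to be nonexpansive.

**Remark 3** The resolvent of a bifunction satisfying conditions (a1)–(a4) of [1] is the resolvent of a maximal monotone operator with domain in $C$ [19, Theorem 3.5]. Hence Theorem 3.1 applies to the equilibrium scheme of [1, Corollary 3.4]. Our necessary conditions apply to it too, by taking the zero bifunction on $E\times E$.

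## 4 Examples

Let $\alpha_n=1/(n+1)$, so that $\rho_n\sim n^{-1/2}$, and let $0<\gamma\le1$. Example 4.2 of [1] uses the damped anchors $(\sin n)/(n+1)$. We first consider undamped oscillations.

**Example 4.1** Let $\|v\|=1$ and $u_n=(2+\sin n^\gamma)v$. With $u=2v$, we have $e_n=\sin(n^\gamma)Jv$. The Kusmin–Landau inequality [20, Theorem 2.1] gives $\sum_{j\le n}\exp(ibj^\gamma)=O(n^{1-\gamma})$ for $b=1,2$. By partial summation,
$$\sum_{j>n}\alpha_j\exp(ibj^\gamma)=O(n^{-\gamma}).\tag{4.1}$$
Thus (M) holds, and the anchors are admissible in $\ell^p$ and in Hilbert spaces for every $\gamma\in(0,1]$.

Suppose that $\gamma>1/2$. Then $H_n=\sum_{j>n}\alpha_je_j$ has norm $o(\rho_n)$. The vectors $k_n=h_n+H_n$ satisfy $(1+\rho_n)k_n=k_{n-1}+\rho_nH_n$, whence
$$\sum_I\rho_n\|k_n\|\le\sum_I\rho_n\|H_n\|+o(1)=o(1).$$
So (S) holds.

Suppose that $\gamma\le1/2$. Then $v_n=\sin(n^\gamma)v$ has increments $O(\rho_n)$. By (2.3), condition (S) would imply $\sum_{n=N}^{2N}\alpha_n\sin^2(n^\gamma)\to0$. By (4.1), this sum tends to $\frac12\ln2$.

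Consequently, in $L^p(0,1)$ with $p\ne2$, these anchors are admissible if and only if $\gamma>1/2$.

**Example 4.2** In $\ell^p$, let $u_n=b_{\lfloor n^\gamma\rfloor}$, where $\{b_j\}$ is the unit vector basis, and let $u=0$. The vector $\sum_I\alpha_ne_n$ has $\ell^1$-norm at most $2$ and supremum norm $o(1)$. Hence (M) holds for every $\gamma$.

Near time $n$, each basis vector is used for a run of order $n^{1-\gamma}$ steps, and $\bar e_n$ gives its newest term a weight asymptotic to $n^{-1/2}$. If $\gamma>1/2$, the largest coordinate of the convex combination $\bar e_n$ therefore tends to zero, and (S) holds.

If $\gamma\le1/2$, the $j$th coordinate of $\bar e_n$ is bounded away from zero during the second half of the $j$th run. Since $\|b_j\|_G\to0$, inequality (2.2) bounds $\operatorname{dist}(\bar e_n,G)$ below on these indices, for large $j$, by a positive constant independent of $G$. They carry a fixed proportion of $\sum_{n=N}^{2N}\rho_n^2$, so (S′) fails.

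These anchors are thus admissible if and only if $\gamma>1/2$. In particular, (S′) cannot be omitted from Corollary 3.4.
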